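# A Short Proof of the Oracle Property of Penalized Dynamic Weighted Least Squares

Claude

*Autonomous unpublished manuscript*

Penalized dynamic weighted ordinary least squares (pdWOLS) estimates a treatment rule and selects its tailoring variables in one step. It writes each interaction coefficient as a multiple of the two corresponding main effects. This makes the objective function non-convex and leaves some parameters unidentified. Bian et al. (2021) showed that the estimator nevertheless has the oracle property. We give an elementary proof of their result, consisting of two comparisons between values of the objective function. The first shows that the penalized fit on the true support stays within a constant multiple of the penalty level of an explicit weighted least squares estimator. The second shows that nothing is gained by leaving that support. Correct sparsity, the rate of convergence and asymptotic normality follow together, with no Taylor expansion of the objective function or of its score.

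**Key Words:** Adaptive LASSO; Double robustness; Dynamic treatment regimes; Oracle property; Strong heredity.

## 1 Introduction

A dynamic treatment regime prescribes a treatment at each stage of care, as a function of what is then known about the patient. Dynamic weighted ordinary least squares (dWOLS; Wallace and Moodie, 2015) estimates such rules by regressing the outcome on the covariates, the treatment and their interactions. To select among the interactions, Bian et al. (2021) proposed pdWOLS. It combines dWOLS with the adaptive LASSO (Zou, 2006) and with the product parametrization of Choi et al. (2010) and Bhatnagar et al. (2020). Their main theoretical result is that pdWOLS has the oracle property.

Two features of the estimator complicate its analysis. The objective function is not convex, so the convexity argument of Zou (2006) does not apply. Moreover, when a main effect is zero, the multiplier of its interaction drops out of the model, and the information matrix is singular.

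The established route for non-convex problems is due to Fan and Li (2001), and Choi et al. (2010) carried it over to the product parametrization. It takes three expansions. The objective function is expanded on a shrinking sphere to obtain a rate. Its partial derivatives are then expanded, with third-derivative remainders, to determine their signs near zero. Finally, the penalized score is expanded to obtain the limit law. Bian et al. (2021) state their theorems in this framework. Their proofs and regularity conditions are in a Web Appendix that we have not seen, so we state our own conditions and show that they hold whenever their population parameter exists and the information matrices are finite, with the required block invertible.

In this article, we replace the three expansions by two inequalities. On the true support, the product parametrization is just a change of coordinates in a linear regression. The unpenalized fit there is explicit, and Pythagoras' theorem bounds how far the penalty can move it. Off the support, setting the heavily penalized coordinates to zero also removes the unidentified ones from the loss, so the singular directions need no analysis.

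The ingredients have well-known precedents. Solving on the true support and then checking the other coordinates is the strategy of Wainwright (2009) and Fan and Lv (2011), and is the closest earlier argument. Kim et al. (2008) compared a non-convex penalized estimator directly with the oracle estimator. Our first inequality is the usual stability bound for a minimizer under quadratic growth (Bonnans and Shapiro, 2000), and our second is an exact penalty argument (Clarke, 1983). Our contribution is to show that these two inequalities suffice for pdWOLS. They require no stationarity equation for the penalized problem and no second-order check at its solution.

Section 2 defines the estimator and states the results, and Section 3 discusses them. The proofs follow in the Supporting Information.

## 2 Methodology

### 2.1 Introductory Concepts and Notation

Like the theorems of Bian et al. (2021), ours concern one stage of treatment. Let $V_i=(Y_i,A_i,X_i)$, $i=1,\dots,n$, be independent copies of $V=(Y,A,X)$. Here $Y$ is the outcome, $A\in\{0,1\}$ is the treatment, and $X\in\mathbb R^p$ is the covariate vector, with $p$ fixed. Write $\bar X=(1,X^\top)^\top$ and $Z=(\bar X^\top,A\bar X^\top)^\top$. The coefficient vector of $Z$ is
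$$\eta=(\beta_0,\dots,\beta_p,\psi_0,\dots,\psi_p),$$
where $\beta$ describes the treatment-free model and $\psi$ the blip, that is, the conditional treatment effect. The norm $\|\cdot\|$ is Euclidean, and "with high probability" means with probability tending to one.

### 2.2 Dynamic weighted ordinary least squares

Given known weights $w=w(A,X)\ge0$, dWOLS minimizes $\sum_i w_i(Y_i-Z_i^\top\eta)^2$. We call the weights *balancing* if
$$\pi(X)\,w(1,X)=\{1-\pi(X)\}\,w(0,X),\qquad \pi(X)=P(A=1\mid X).$$
The choice $w=|A-\pi(X)|$ is an example. The regression model may be misspecified. Its target is a solution $\eta_*$ of the population normal equations
$$E(w\varepsilon Z)=0,\qquad \varepsilon=Y-Z^\top\eta_* . \tag{1}$$

### 2.3 Penalized dWOLS

Let $\theta=(\beta_0,\dots,\beta_p,\psi_0,\tau_1,\dots,\tau_p)$. Let $\eta(\theta)$ be the vector obtained by replacing each $\tau_j$ with $\psi_j=\psi_0\beta_j\tau_j$. We index $\theta$, $\eta$ and $Z$ by the same set of positions. The loss is
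$$\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\rho(V_i;\theta),\qquad \rho(V;\theta)=\tfrac12\,w\{Y-Z^\top\eta(\theta)\}^2,$$
and the pdWOLS objective function is
$$Q_n(\theta)=\mathcal L_n(\theta)+\frac1n\sum_k\lambda_k|\theta_k| . \tag{2}$$
The tuning parameters $\lambda_k\ge0$ may depend on $n$ and on the data, so adaptive weights are covered. They are zero for $\beta_0$ and $\psi_0$.

This is Equation (7) of Bian et al. (2021). As their definitions of $a_n$ and $b_n$ require, the $\lambda_k$ are on the scale of the summed loss $n\mathcal L_n$. They remove the intercept by weighted centering, which is equivalent to leaving it unpenalized.

### 2.4 Asymptotic Properties of the pdWOLS estimator

Put $\tau_{*j}=\psi_{*j}/(\psi_{*0}\beta_{*j})$ if $\psi_{*j}\ne0$, and $\tau_{*j}=0$ otherwise. Under (A2) below, this defines $\theta_*$ with $\eta(\theta_*)=\eta_*$. We divide the coordinates into three groups:

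- $B$ contains $\beta_0$, $\psi_0$ and all coordinates that are non-zero in $\theta_*$.
- $C$ contains, for $j\ge1$, the $\beta_j$ with $\beta_{*j}=0$, and the $\tau_j$ with $\tau_{*j}=0$ and $\beta_{*j}\neq0$.
- $U$ contains the $\tau_j$ with $\beta_{*j}=0$, which are unidentified.

The unpenalized $\psi_0$ must be counted in $B$, although the definition displayed by Bian et al. (2021) leaves it implicit. As in their paper, let
$$a_n=\frac1n\max_{k\in B}\lambda_k,\qquad b_n=\frac1n\min_{k\in C}\lambda_k,$$
with $b_n=\infty$ if $C$ is empty. Nothing is required of the $\lambda_k$ with $k\in U$. We assume the following throughout.

- **(A1)** $E(w\|Z\|^2)<\infty$, $E(w^2\varepsilon^2\|Z\|^2)<\infty$, and (1) holds.
- **(A2)** Strong heredity: for $j\ge1$, $\psi_{*j}\neq0$ implies $\psi_{*0}\beta_{*j}\ne0$.
- **(A3)** The block $G_{BB}$ of $G=E(wZZ^\top)$ is nonsingular.

Writing $\partial_B$ for the gradient in $\theta_B$, define
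$$J=E\{\partial_B\partial_B^\top\rho(V;\theta_*)\},\qquad I=E\{\partial_B\rho(V;\theta_*)\,\partial_B\rho(V;\theta_*)^\top\}.$$
The *oracle fit* $\tilde\eta$ is the dWOLS estimator that uses only the regressors $Z_B$, with zeros in the other positions. We write it as $\tilde\theta$ in the product parametrization, so that $\tilde\tau_j=\tilde\psi_j/(\tilde\psi_0\tilde\beta_j)$ if $\tau_{*j}\neq0$ and $\tilde\tau_j=0$ otherwise. Both are well defined with high probability.

**Theorem 1.** *Correct Sparsity: Suppose that $\sqrt n\,a_n=O_p(1)$ and $\sqrt n\,b_n\to_p\infty$. There are an estimator $\hat\theta$ and a constant $M$ such that, with high probability, $\hat\theta$ is a local minimizer of (2) in $\mathbb R^{2p+2}$, $\hat\theta_{B^c}=0$, and*
$$\|\hat\theta-\tilde\theta\|\le Ma_n . \tag{3}$$
*Furthermore, $\|\hat\theta-\theta_*\|=O_p(n^{-1/2}+a_n)$.*

**Theorem 2.** *Asymptotic Normality: If in addition $\sqrt n\,a_n\to_p0$, the same estimator satisfies*
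$$\sqrt n\,(\hat\theta_B-\theta_{*B})\to_d N(0,\,J^{-1}IJ^{-1}).$$

These are Theorems 1 and 2 of Bian et al. (2021), with the additional conclusion (3).

**Remark 1.** Bian et al. (2021) write their loss as a negative quasi-log-likelihood, $\rho=-\log h$. Our argument is not tied to squared error. Suppose that $\rho$ depends on $\theta$ only through $\eta(\theta)$ and is twice continuously differentiable near $\theta_*$, with Hessian dominated there by an integrable function. Suppose also that the score at $\theta_*$ has mean zero and finite variance, and that $J$ is positive definite. Then both theorems hold with these conditions in place of (A1) and (A3), and with $\tilde\theta$ the local quasi-likelihood estimator on the true support.

**Corollary 1.** *Double Robustness: In the setting of Theorem 1, let $G$ be nonsingular, so that $\eta_*$ is unique. Suppose that*
$$E(Y\mid A,X)=f(X)+A\bar X^\top\psi^*,$$
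*as is the case for a correctly specified blip under the stable unit treatment value assumption and ignorability. If $f$ is linear in $\bar X$, or if the weights are balancing, then $\psi_*=\psi^*$ and the pdWOLS blip estimator is consistent for $\psi^*$.*

**Remark 2.** If $\lambda_k>0$ for $k\in U$, the conclusions of both theorems hold for every $\sqrt n$-consistent local minimizer of (2), not only for the one we construct.

## 3 Discussion

In this article, we reduced the oracle property of pdWOLS to the behavior of an unpenalized weighted regression. The bound (3) gives both the rate and the limit law, and a single chain of inequalities handles main effects, interactions and unidentified multipliers together. The only limit theorems used are the law of large numbers and the central limit theorem for sample means, with the delta method.

The proof of Theorem 1 needs only two facts about the data: the weighted Gram matrix converges, and the average of $w_i\varepsilon_iZ_i$ is $O_p(n^{-1/2})$. It therefore applies to estimated weights or pseudo-outcomes whenever these two facts can be verified. When $\sqrt n\,a_n\to_p0$, pdWOLS then inherits the limit law of the oracle fit, which need not be the one in Theorem 2.

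The results share the limitations of the original theorems. They concern local minimizers, the dimension is fixed, and the convergence is not uniform in $\theta_*$.

## Supporting Information

Sections S1 and S2 contain the entire proof of Theorems 1 and 2. Section S3 proves the corollary, and Section S4 justifies the conditions and the two remarks.

### S1 The Oracle Fit

Let $\mathcal S=\{\theta:\theta_{B^c}=0\}$. Consider its relatively open subset on which $\psi_0\beta_j\ne0$ for every $j$ with $\tau_{*j}\ne0$. This subset contains $\theta_*$, and $\eta(\cdot)$ maps it smoothly onto itself, with smooth inverse given by $\tau_j=\psi_j/(\psi_0\beta_j)$ for those $j$. Fix a closed ball $K$ of $\mathcal S$, centered at $\theta_*$, inside this subset. The inverse map is Lipschitz on the compact set $\eta(K)$.

The following facts about least squares do not involve the penalty.

**Lemma 1.**

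*(a) $\sqrt n\,(\tilde\theta_B-\theta_{*B})\to_d N(0,J^{-1}IJ^{-1})$.*

*(b) There is a constant $c>0$ such that, with high probability, $\tilde\theta\in K$ and $\mathcal L_n(\theta)-\mathcal L_n(\tilde\theta)\ge c\|\theta-\tilde\theta\|^2$ for all $\theta\in K$.*

*(c) If $\theta_n=\theta_*+O_p(n^{-1/2})$, then $\nabla\mathcal L_n(\theta_n)=O_p(n^{-1/2})$.*

*Proof.* Let $G_n=n^{-1}\sum_i w_iZ_iZ_i^\top$ and $S_n=n^{-1}\sum_i w_i\varepsilon_iZ_i$. By (A1), $G_n\to_pG$ and $\sqrt n\,S_n\to_d N(0,\Omega)$, where $\Omega=E(w^2\varepsilon^2ZZ^\top)$.

(a) Let $D$ be the invertible Jacobian of $\theta_B\mapsto\eta_B$ at $\theta_*$. The chain rule gives
$$I=D^\top\Omega_{BB}D,\qquad J=D^\top G_{BB}D, \tag{4}$$
because the term involving second derivatives of $\eta(\cdot)$ has mean zero by (1). Since $\tilde\eta_B-\eta_{*B}=G_{n,BB}^{-1}S_{n,B}$, the delta method gives a centered normal limit for $\sqrt n\,(\tilde\theta_B-\theta_{*B})$. Its covariance is $D^{-1}G_{BB}^{-1}\Omega_{BB}G_{BB}^{-1}D^{-\top}=J^{-1}IJ^{-1}$.

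(b) By (a), $\tilde\theta\in K$ with high probability. For $\theta\in K$, Pythagoras' theorem for the regression on $Z_B$ gives
$$\mathcal L_n(\theta)-\mathcal L_n(\tilde\theta)=\tfrac12\{\eta(\theta)-\tilde\eta\}_B^\top\,G_{n,BB}\,\{\eta(\theta)-\tilde\eta\}_B .$$
The claim follows because $G_{n,BB}$ has a positive definite limit and the inverse of $\eta(\cdot)$ is Lipschitz on $\eta(K)$.

(c) With $\dot\eta$ the full Jacobian of $\eta(\cdot)$, we have $\nabla\mathcal L_n(\theta)=\dot\eta(\theta)^\top[G_n\{\eta(\theta)-\eta_*\}-S_n]$. At $\theta_n$, the first factor is $O_p(1)$ and the second is $O_p(n^{-1/2})$. ∎

### S2 Proof of Theorems 1 and 2

Let $\hat\theta$ minimize $Q_n$ over $K$, so that $\hat\theta_{B^c}=0$. It can be chosen measurably, since a function that is measurable in the data and continuous on a compact subset of Euclidean space has a measurable minimizer (Jennrich, 1969, Lemma 2).

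*First comparison.* On the event in Lemma 1(b) we have $Q_n(\hat\theta)\le Q_n(\tilde\theta)$, and hence
$$c\|\hat\theta-\tilde\theta\|^2\;\le\;\mathcal L_n(\hat\theta)-\mathcal L_n(\tilde\theta)\;\le\; a_n\|\hat\theta-\tilde\theta\|_1\;\le\; a_n\sqrt{|B|}\,\|\hat\theta-\tilde\theta\| .$$
This is (3), with $M=\sqrt{|B|}/c$. Together with Lemma 1(a), it gives $\|\hat\theta-\theta_*\|=O_p(n^{-1/2}+a_n)$. If $\sqrt n\,a_n\to_p0$, it also gives the limit in Theorem 2, by Slutsky's theorem.

*Second comparison.* It remains to show that $\hat\theta$ is a local minimizer in the whole space. We now know that $\hat\theta=\theta_*+O_p(n^{-1/2})$. Thus, with high probability, $\hat\theta$ is interior to $K$ relative to $\mathcal S$. If $C$ is empty, then $\mathcal S$ is the whole space and we are done. Otherwise, Lemma 1(c) and $\sqrt n\,b_n\to_p\infty$ give $\|\nabla\mathcal L_n(\hat\theta)\|_\infty<b_n$ with high probability.

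Fix a sample for which both properties hold. By continuity, there is an open cube $R\subset\mathbb R^{2p+2}$, centered at $\hat\theta$ and parallel to the axes, such that $\|\nabla\mathcal L_n\|_\infty<b_n$ on $R$ and $R\cap\mathcal S\subset K$.

Write a point of $R$ as $(u,v,t)$ according to the groups $B$, $C$ and $U$. Then $(u,0,t)\in R$ and $(u,0,0)\in K$. Each coordinate $\tau_j$ of $t$ enters $\eta(\theta)$ only when multiplied by the coordinate $\beta_j$ of $v$, so $\mathcal L_n(u,0,t)=\mathcal L_n(u,0,0)$. Therefore
$$
\begin{aligned}
Q_n(u,v,t)-Q_n(\hat\theta)&\;\ge\; Q_n(u,v,t)-Q_n(u,0,0)\\
&\;\ge\;\mathcal L_n(u,v,t)-\mathcal L_n(u,0,t)+b_n\|v\|_1\;\ge\;0 .
\end{aligned}
$$
The first step uses the definition of $\hat\theta$, the second drops the non-negative penalty on $t$, and the third is the mean value theorem on $R$. Hence $\hat\theta$ minimizes $Q_n$ on $R$. ∎

### S3 Proof of Corollary 1

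The argument is the balancing calculation of Wallace and Moodie (2015). Let $\beta$ solve
$$E\{w(Y-A\bar X^\top\psi^*-\bar X^\top\beta)\bar X\}=0,$$
which is possible because $G$ is nonsingular. Put $r=f(X)-\bar X^\top\beta$. Conditioning on $(A,X)$ shows that $E(wr\bar X)=0$. It also shows that $(\beta,\psi^*)$ solves (1) as soon as $E(wAr\bar X)=0$.

If $f$ is linear, then $E(wr\bar X)=0$ forces $r=0$. If the weights are balancing, then $E(wA\mid X)=\tfrac12E(w\mid X)$, so $E(wAr\bar X)=\tfrac12E(wr\bar X)=0$. In either case, uniqueness gives $\eta_*=(\beta,\psi^*)$. Finally, $\eta(\hat\theta)\to_p\eta_*$ by Theorem 1. ∎

### S4 The Conditions and the Remarks

*The conditions.* Bian et al. (2021) take $\theta_*$ to minimize the expected loss, with the same convention for $\tau_*$. Then $\eta_*=\eta(\theta_*)$ satisfies (A2). It also satisfies (1), because the range of $\eta(\cdot)$ is dense.

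Let $g$ be the gradient of $Z^\top\eta(\theta)$ at $\theta_*$. There, the Hessian of $\rho$ has trace $w\|g\|^2$, and the score has squared norm $w^2\varepsilon^2\|g\|^2$. The vector $\bar X$ is a fixed linear function of $g$, and $\|Z\|^2\le2\|\bar X\|^2$. Hence the moments in (A1) are finite whenever the expected Hessian and the score variance are finite. By (4), condition (A3) is equivalent to the invertibility of $J$.

*Proof of Remark 1.* Section S2 uses only Lemma 1, the smoothness of $\mathcal L_n$ near $\theta_*$, and the fact that $\mathcal L_n$ is a function of $\eta(\theta)$. So it suffices to verify Lemma 1, which is classical unpenalized theory (White, 1982). We include the argument.

Sample means of functions that are continuous on a compact set, and dominated by an integrable function, converge uniformly to their continuous expectation (Jennrich, 1969, Theorem 2). This applies to $\nabla^2\mathcal L_n$ near $\theta_*$. Since $\nabla\mathcal L_n(\theta_*)=O_p(n^{-1/2})$, the mean value theorem gives (c).

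For $K$ and $c>0$ small enough, the eigenvalues of $\partial_B\partial_B^\top\mathcal L_n$ are at least $2c$ throughout $K$ with high probability. The minimizer $\tilde\theta$ of $\mathcal L_n$ on $K$ satisfies $\nabla\mathcal L_n(\tilde\theta)^\top(\theta-\tilde\theta)\ge0$ for $\theta\in K$, so strong convexity gives (b).

Taking $\theta=\theta_*$ in (b) and using convexity gives $c\|\tilde\theta-\theta_*\|\le\|\nabla\mathcal L_n(\theta_*)\|$. Thus $\tilde\theta$ is consistent, and it is interior to $K$ with high probability. In that case
$$0=\partial_B\mathcal L_n(\tilde\theta)=\partial_B\mathcal L_n(\theta_*)+\{J+o_p(1)\}(\tilde\theta-\theta_*)_B,$$
and the central limit theorem gives (a). ∎

*Proof of Remark 2.* Let $\check\theta$ be a $\sqrt n$-consistent local minimizer. All statements below hold with high probability. A non-zero coordinate $k\in C$ would require $|\partial_k\mathcal L_n(\check\theta)|=\lambda_k/n\ge b_n$, contrary to Lemma 1(c). Hence $\check\theta_C=0$. The loss is then constant in $\theta_U$, so the positive penalties force $\check\theta_U=0$.

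Local minimality also gives $\|\partial_B\mathcal L_n(\check\theta)\|_\infty\le a_n$. Differentiating the Pythagorean identity in Section S1 gives
$$\partial_B\mathcal L_n(\check\theta)=\{D+o_p(1)\}^\top G_{n,BB}\{\eta(\check\theta)-\tilde\eta\}_B .$$
Therefore $\check\theta$ satisfies (3) for some constant $M$, and the remaining conclusions follow from Lemma 1(a). ∎
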